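\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\id}[1]{\mathit{#1}}
\newcommand{\ov}[1]{\overline{#1}}

\begin{document}
\title{Exact Termination Prediction for Prolog on Ranked Programs\\
with Closures and Unbound Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prolog's depth-first search may terminate, hang after finitely many answers, or
produce answers forever. We show that it is decidable which of these happens, and
whether a first answer is reached, for \emph{ranked} general logic programs. The
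queries may be concrete or moded; they must not flounder and must leave their result
positions unbound. A ranked program is many-sorted and returns results in fresh
variables. Apart from tests on finite enumerations, a clause head inspects only the
outermost symbol of one argument, whose sort ranks above those of the other arguments
and the results. The class allows non-structural recursion, accumulators, closures of
any simple type and shared unbound variables. We give a loop check, with a bound
computable from the program alone, under which two finite runs predict the outcome of
a concrete query exactly. For a moded query it suffices to test inputs up to a
computable height. We also prove two limits. Any cycle in the ranking rules out even
prediction in the limit. For ranked programs themselves, it is undecidable whether a
fixed regular pattern occurs in the sequence of answers.
\end{abstract}

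\section{Introduction}

Termination of logic programs is undecidable, and most work on it looks for
sufficient conditions \cite{DD94}. Shen, De Schreye and Voets \cite{SDV09} proposed
to \emph{predict} termination instead. They evaluate a query under a loop check with
a repetition number $r$ and guess the behavior of the full evaluation from this
finite part. Their guesses with $r=3$ are very accurate on benchmarks. They have no
method for choosing $r$, however, and they leave open whether a large enough $r$
gives the right answer for every terminating moded query. Behind both points lies one
question: for which programs does a bounded run determine what Prolog will do?

One feature of their setting makes this question hard. As in Prolog, the evaluation
of a negative subgoal $\neg A$ stops at the first answer for $A$. Termination of a
general program therefore includes the problem of whether depth-first search reaches
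an answer before it enters an infinite branch. Even when $A$ is ground, its
evaluation may create unbound variables. The problem then cannot be settled by
looking at the values of these variables one at a time, because a refutation for one
value may be hidden behind an infinite branch for another. The decision procedures
known for higher-order Horn clauses \cite{JJR23} and for ordered tree-pushdown systems
\cite{CPSW15} concern provability and ground rewriting, where this does not occur.

We solve the problem for \emph{ranked} programs (Definition~\ref{ranked}). Their
heads are shallow, they return results in fresh variables, and the sort of the
argument that a predicate inspects ranks above the sorts of its other arguments and
results. There is no restriction on the call graph, on the terms built in bodies, or
on the sharing of unbound variables. In particular, a closure of any simple type may
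capture unbound variables and other closures. For non-floundering queries whose
result positions are unbound, we prove the following.
\begin{enumerate}
\item There are a loop check and a number $R$, computable from the ranked program
alone, such that prediction with any bound $r\ge R$ is exact for every concrete query
(Theorem~\ref{concrete}). The run with bound $r$ tells whether the search terminates
and whether it reaches an answer. The search has infinitely many answers if and only
if doubling the bound yields an additional answer.
\item Every outcome of an instance of a moded query occurs on inputs of computably
bounded height (Theorem~\ref{moded}). Hence termination for all inputs is decidable.
So are termination up to the first answer and termination of every request for a
further answer (Corollary~\ref{decide}).
\end{enumerate}
A different loop check is needed because the open question of \cite{SDV09} has a
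negative answer, already for a five-clause ranked program (Example~\ref{lp}). The
ranking is needed too. If any cycle is allowed in it, no algorithm converges to the
right prediction (Theorem~\ref{cycle}).

The proof replaces unbound variables by ground values and records how the branches
for \emph{three} different values lie relative to one another in Prolog's search
order. We show that this information is finite and compositional at every rank, and
that it is eventually periodic in the bound. A route that might seem simpler is
closed. One cannot compile a ranked program into a higher-order recursion scheme that
generates its answers and then apply Ong's theorem \cite{Ong06}, because the answer
sequence has undecidable regular properties (Theorem~\ref{stream}).

Section~\ref{pre} defines outcomes and ranked programs, and Section~\ref{check}
introduces the loop check. Section~\ref{char} characterizes the search for concrete
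queries. Section~\ref{alg} treats moded queries and gives the algorithm.
Section~\ref{undec} proves the two undecidability results. Section~\ref{related}
discusses related work, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{pre}

We use the standard notions of logic programming. The \emph{search} for a query is
the depth-first traversal of its SLDNF-tree, with leftmost selection and with clauses
tried in textual order. Each success leaf that it reaches is an \emph{answer}, after
which it continues. Answers are counted with multiplicity. When a ground literal
$\neg A$ is selected, a subsidiary search for $A$ is run until its first success, in
which case $\neg A$ fails, or until it is exhausted, in which case $\neg A$ succeeds.
If a non-ground negative literal is selected, the whole search \emph{flounders} and
is abandoned. A query is \emph{non-floundering} if this never happens.

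\begin{definition}
The search for a non-floundering query \emph{terminates} if it is finite. It
\emph{hangs} if it is infinite and has finitely many answers, and it is
\emph{productive} if it has infinitely many answers. The \emph{outcome} of the query
says which of the three holds and whether there is at least one answer.
\end{definition}

Termination in this sense is finiteness of the generalized SLDNF-tree of
\cite{SYY03,SDV09}.

Programs are written over a finite many-sorted signature in which every sort has at
least one function symbol. Constants count as function symbols. Some sorts that
contain only constants are declared \emph{enumerated}. All others are \emph{data
sorts}, and we speak of data symbols, data variables and data terms. In examples we
use the same name for copies of a symbol at different sorts.

The positions of a predicate are divided into \emph{arguments} and \emph{results},
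written $p(\ov u;\ov v)$. We omit the semicolon if there are no results. One argument
position of a data sort may be declared \emph{principal}.

\begin{definition}\label{ranked}
Consider a program whose clauses have the form
$p(\ov u;\ov v)\leftarrow L_1,\dots,L_m$, where each $L_i$ is either
$q_i(\ov t_i;\ov Z_i)$ or $\neg q_i(\ov t_i)$. In the second case $q_i$ has no
results and $\ov Z_i$ is empty. The program is \emph{ranked} if the following hold.
\begin{enumerate}
\item[(R1)] Each term in $\ov u$ is a variable or an enumerated constant, except that
the principal one may be $f(w_1,\dots,w_k)$ with each $w_j$ a variable or an
enumerated constant. No data variable occurs twice in $\ov u$.
\item[(R2)] $\ov Z_1,\dots,\ov Z_m$ consist of pairwise distinct variables, and no
variable of $\ov Z_i$ occurs in $\ov u,\ov t_1,\dots,\ov t_i$.
\item[(R3)] The data sorts have positive integer \emph{ranks} such that, for each
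predicate with a principal position, the sort of that position has greater rank than
the data sort of any other argument or result position.
\end{enumerate}
A query $p(\ov t;\ov Z)$ is \emph{admissible} if $\ov Z$ consists of distinct
variables that do not occur in $\ov t$.
\end{definition}

The terms $\ov v$, $\ov t_i$ and $\ov t$ are otherwise arbitrary. They may contain
repeated variables and variables that nothing has bound. Condition (R3) says nothing
about function symbols, so a term of low rank may contain terms of high rank.

In a \emph{moded} query some variables of $\ov t$ are declared to be inputs. Its
\emph{instances} are obtained by replacing these with ground terms of their sorts. It
is non-floundering if all its instances are. Thus inputs may occur in selected
negative literals.

\begin{example}\label{ex1}
Consider the following program $P_1$.
\[
\begin{array}{ll}
\id{all}([\,],F). &
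\id{all}([X|\id{Xs}],F)\leftarrow \id{call}(F,X),\id{all}(\id{Xs},F).\\
\id{call}(\id{bit},0).\quad \id{call}(\id{bit},1).\quad & \id{call}(\id{any},X).\\
\id{rev}([\,],A;A). &
\id{rev}([X|\id{Xs}],A;Z)\leftarrow \id{rev}(\id{Xs},[X|A];Z).\\
\id{one}([1|\id{Ys}]). &
g(F)\leftarrow \id{all}(\id{Xs},F),\id{rev}(\id{Xs},[\,];\id{Ys}),\id{one}(\id{Ys}).
\end{array}
\]
It is ranked. The bits are enumerated, the sort of $\id{Xs}$ has rank 2, and the
sorts of $F$ and $\id{Ys}$ have rank 1. The closures $\id{bit}$ and $\id{any}$ denote
the same predicate. Yet $g(\id{any})$ is productive, while $g(\id{bit})$ tries
$[\,],[0],[0,0],\dots$ and hangs without an answer. So $\neg g(\id{any})$ terminates
and $\neg g(\id{bit})$ does not.
\end{example}

The predicate $\id{call}$ is the usual first-order encoding of higher-order programs
\cite{War82}. In general, each simple predicate type becomes a data sort, each
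partial application becomes a function symbol $q$, and there are clauses
$\id{call}(q(\ov X),\ov Y)\leftarrow q(\ov X,\ov Y)$. For these clauses, (R3) asks
only that a type rank above its argument types. So closures of every simple type are
available. The captured values $\ov X$ are not restricted.

\section{A Loop Check for Ranked Programs}\label{check}

We first explain why we do not use LP-check \cite{SDV09}. That check looks for $r$
subgoals on a branch, all resolved with the same clause, in which each is an ancestor
of the next and its string of symbols is a subsequence of the next one's. Variables
are not distinguished in these strings. The algorithm of \cite{SDV09} prunes a branch
only at such a chain. It predicts non-termination if it meets a chain along which no
input variable is instantiated.

\begin{example}\label{lp}
The following program $P_2$ is ranked, with numerals above accumulators.
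\[
\begin{array}{l}
\id{even}(0).\qquad \id{even}(s(X))\leftarrow\id{odd}(X).\qquad
\id{odd}(s(X))\leftarrow\id{even}(X).\\
p(X)\leftarrow\id{even}(X),q(X,a).\qquad q(s(X),Y)\leftarrow q(X,f(s(X),Y)).
\end{array}
\]
It terminates for $p(I)$ with $I$ an input. Fix $r\ge2$. The branch that uses each
recursive clause for $\id{even}$ and $\id{odd}$ exactly $r-1$ times is not pruned,
and it leads to the ground goal $q(s^{2r-2}(0),a)$. The last clause then applies
$2r-2\ge r$ times, and each symbol string is a subsequence of the next. So the
algorithm of \cite{SDV09} predicts non-termination for every $r$.
\end{example}

Our check is easiest to state for programs in a normal form.

\begin{definition}
A \emph{kernel} program is a ranked program without results in which every predicate
has a principal position, written first, and every head has a function symbol in that
position. Every body must be empty, a single atom $A$, or of the form $\neg A',A$.
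\end{definition}

The goals derived from an atomic query to a kernel program have the same three forms.

\begin{lemma}\label{kernel}
From a ranked program $P$ one can compute a kernel program $P^\circ$ with the
following property. For every admissible query $Q=p(\ov t;\ov Z)$, the search for
$Q^\circ=p^\circ(\id{go},\ov t,\id{done})$ in $P^\circ$ is the search for $Q$ in $P$
with finitely many auxiliary steps inserted at each step. In particular, the two
agree on floundering, on the outcome and on the number of answers.
\end{lemma}

\begin{proof}
We first pass to continuations, as in \cite{TB90}. For each tuple $\ov s$ of result
sorts, add a data sort $\kappa_{\ov s}$, a constant $\id{done}$ of that sort, and a
predicate $\id{ret}$ with principal sort $\kappa_{\ov s}$ and further argument sorts
$\ov s$. Add the fact $\id{ret}(\id{done},\ov Z)$. For a clause $C$ as in
Definition~\ref{ranked}, let $\ov V_i$ list its variables other than
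$\ov Z_i,\dots,\ov Z_m$. With new function symbols $k_{C,i}$, put
\[
B_i=\begin{cases}
q_i^*(\ov t_i,k_{C,i}(\ov V_i,K)) & \text{if $L_i$ is positive,}\\
\neg q_i^*(\ov t_i,\id{done}),\ \id{ret}(k_{C,i}(\ov V_i,K)) & \text{if $L_i$ is negative,}
\end{cases}
\]
and $B_{m+1}=\id{ret}(K,\ov v)$. Replace $C$ by the clauses
\[
C^*:\ p^*(\ov u,K)\leftarrow B_1
\qquad\text{and}\qquad
\id{ret}(k_{C,i}(\ov V_i,K),\ov Z_i)\leftarrow B_{i+1}\quad(1\le i\le m).
\]
Give $\kappa_{\ov s}$ the rank $\frac12$ plus the greatest rank in $\ov s$, where the
latter is $0$ if $\ov s$ has no data sort. After doubling all ranks, the new program
is ranked.

To compare the searches, let $\langle\id{done},\ov w\rangle$ be the empty goal, and let
\[
\langle k_{C,i}(\ov x,K),\ov w\rangle=(L_{i+1},\dots,L_m)\sigma,\ \langle K,\ov v\sigma\rangle .
\]
Here $\sigma$ maps $\ov V_i$ to $\ov x$, $\ov Z_i$ to $\ov w$, and the later
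$\ov Z_j$ to fresh variables. We let
\begin{itemize}
\item $p^*(\ov t,K)$ represent $p(\ov t;\ov Z),\langle K,\ov Z\rangle$ with $\ov Z$ fresh,
\item $\id{ret}(K,\ov w)$ represent $\langle K,\ov w\rangle$, and
\item $\neg q^*(\ov t,\id{done}),\id{ret}(K)$ represent $\neg q(\ov t),\langle K,()\rangle$.
\end{itemize}
Since $\ov Z$ is fresh, $p(\ov t;\ov Z)$ unifies with the head of $C$ exactly when
$\ov t$ and $\ov u$ have an mgu $\theta$. The resolvent is then
$(L_1,\dots,L_m)\theta,\langle K\theta,\ov v\theta\rangle$. By (R2), this is the goal
represented by the resolvent with $C^*$. A $\id{ret}$ goal has exactly one resolvent,
which represents the same goal. A run of consecutive $\id{ret}$ goals is finite
because the continuation gets shorter. Corresponding negative literals are both
ground or both non-ground, and they start corresponding subsidiary searches.

Finally, add a data sort of greatest rank with one constant $\id{go}$. Replace every
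body atom $p^*(\ov t)$ by $p^\circ(\id{go},\ov t)$, whose principal position is the
first. If the head of a clause $C^*:p^*(\ov w)\leftarrow B$ has a function symbol in
a principal position, replace the clause by
$p^\circ(\id{go},\ov X)\leftarrow p_C(\ov X)$ and $p_C(\ov w)\leftarrow B$, where the
new predicate $p_C$ has the principal position of $p^*$. Otherwise replace it by
$p^\circ(\id{go},\ov w)\leftarrow B$. This keeps the clause order and adds at most
one step for each clause tried. After reordering arguments, the result is a kernel
program.
\end{proof}

From now until the end of Section~\ref{char} we fix a kernel program, and we identify
$Q$ with $Q^\circ$. A variable of a body that does not occur in the head is
\emph{local}.

In a \emph{budgeted} term, every occurrence of a data symbol and every data variable
carries an integer, its \emph{budget}. We write $f^m$ for $f$ with budget $m$. The
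budget of a data term is that of its root. For an expression $E$, let $E^m$ be $E$
with budget $m$ on all its data symbols.

\begin{definition}[Budget check]
For $r\ge0$, the search $S_r(Q)$ starts from $Q$ with budget $r$ on all data symbols
and data variables. Suppose that an atom $p(t,\ov u)$ is selected and that $t$ has
budget $m$.
\begin{enumerate}
\item If $m\le0$, the entire search stops, even if the atom lies in a subsidiary
search. We say that $S_r(Q)$ is \emph{cut}.
\item Otherwise a clause $p(f(\ov w),\ov w')\leftarrow B$ is applied as follows. If
$t$ is a variable, it is first bound to $f^m(\ov X)$, where $\ov X$ is fresh and its
data variables have budget $m-1$. If the root of $t$ is now $f$, the data variables
of the head are bound to the corresponding subterms, which keep their budgets, and
the enumerated terms are unified. The data symbols and local data variables of $B$
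get budget $m-1$.
\end{enumerate}
We write $a_r(Q)$ for the number of answers of $S_r(Q)$.
\end{definition}

By (R1), step 2 is an ordinary resolution step once budgets are erased. Budgets do
not affect unification, and raising $r$ by one raises all of them by one. In $k$
steps no budget falls below $r-k$. This proves the following lemma.

\begin{lemma}\label{approx}
With budgets erased, $S_r(Q)$ is an initial part of $S_{r+1}(Q)$ and of the search
for $Q$. If it is not cut, it is the whole search. Every finite initial part of the
search is completed without a cut in $S_r(Q)$ for all large $r$.
\end{lemma}

The check does not bound the length of a derivation. Every symbol of the query has
budget $r$, however deep it lies, so inputs of any size can be traversed.

\section{A Characterization of the Search for Concrete Queries}\label{char}

We first describe the budgeted search in terms of ground goals. A \emph{trace} is a
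finite sequence of clauses followed by one of the markers $\top$ (a \emph{success})
and $\bot$ (a \emph{cut}). We order the letters by $\bot<\top<$ clauses, with the
clauses in textual order, and we order traces lexicographically. The least trace is
$\bot$. We add an element $\infty$ above all traces. For a finite set $L$ of traces,
$b(L)$ is its least cut, or $\infty$ if it has none.

The possible values of a variable of sort $s$ and budget $m$ form a finite non-empty
set $T^m_s$. If $s$ is enumerated, $T^m_s$ is its set of constants. If $s$ is a data
sort, we add a constant $*_s$ of budget $0$ and put
\[
T^m_s=\{*_s\}\quad(m\le0),\qquad
T^m_s=\{f^m(x_1,\dots,x_k)\mid f:s_1\times\dots\times s_k\to s,\ x_j\in T^{m-1}_{s_j}\}\quad(m>0).
\]
For an assignment $\tau$ to some variables, $\tau\in T^m$ means that each variable of
sort $s$ gets a value in $T^m_s$.

\begin{definition}\label{traces}
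The trace set $L(G)$ of a ground budgeted goal $G$ is given by these rules.
\begin{enumerate}
\item The empty goal has trace set $\{\top\}$.
\item $L(\neg A',A)$ is $L(A)$ if $L(A')=\emptyset$. It is $\emptyset$ if the least
trace of $L(A')$ is a success, and $\{\bot\}$ if that trace is a cut.
\item Let $t$ have budget $m$. If $m\le0$, then $L(p(t,\ov u))=\{\bot\}$. Otherwise
\[
L(p(t,\ov u))=\bigcup_C C\cdot L^{m-1}(B_C,\rho_C),
\qquad\text{where}\quad
L^k(B,\rho)=\bigcup_{\tau\in T^k}L(B^k\rho\tau).
\]
Here $C$ ranges over the clauses whose head matches the atom when the budget of the
root of $t$ is ignored, $\rho_C$ is the matching substitution, and $B_C$ is the body.
The assignment $\tau$ is to the variables of $B$ outside the domain of $\rho$.
\end{enumerate}
We say that $L(G)$ is \emph{defined} if this recursion is well-founded at $G$, where
rule 2 refers to both $A'$ and $A$. The recursion is finitely branching, so it then
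has finite height and $L(G)$ is finite.
\end{definition}

Corollary~\ref{total} will show that $L(G)$ is always defined. To see whether a
success for one value of a variable is reached, we must compare it with the first cut
for another value. To see whether it is reached only after the bound has been raised,
we must compare it with two cuts. This leads to the following finite information
about three sets of traces.

\begin{definition}
Let $L_1,L_2,L_3$ be finite sets of traces. Put $b_0=\bot$, $b_i=b(L_i)$ for
$i=1,2,3$, and $b_4=\infty$. The \emph{profile} of $(L_1,L_2,L_3)$ consists of the
truth values of the statements
\[
b_j\le b_l
\qquad\text{and}\qquad
\text{``$L_i$ contains a success $w$ with $b_j<w<b_l$''}
\]
for $1\le i\le3$ and $0\le j,l\le4$.
\end{definition}

There are $100$ statements, and so at most $2^{100}$ profiles.

\begin{lemma}\label{profile}
\begin{enumerate}
\item[(i)] The profile of $(L_1,L_2,L_3)$ determines the profile of any triple formed
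by a fixed choice of three of $L_1,L_2,L_3,\emptyset,\{\bot\}$, with repetitions
allowed. It also determines whether $L_i$ is empty and whether its least trace is a
success.
\item[(ii)] Let $L_i=\bigcup_C C\cdot L_{C,i}$, with $C$ ranging over a fixed set of
clauses. Then the profiles of the triples $(L_{C,1},L_{C,2},L_{C,3})$ determine the
profile of $(L_1,L_2,L_3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sets $\emptyset$ and $\{\bot\}$ contain no success, and their least cuts are
$b_4$ and $b_0$. The set $L_i$ is empty iff $b_4\le b_i$ and it has no success
between $b_0$ and $b_4$. Its least trace is a success iff it has one between $b_0$
and $b_i$.

(ii) Let $C_j$ be the first clause $C$ with $b(L_{C,j})\ne\infty$. Then
$b_j=C_j\cdot b(L_{C_j,j})$, and $b_j=\infty$ if there is no such clause. This
determines all comparisons $b_j\le b_l$. Now fix $C$ and let $w$ range over
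successes. The condition $b_j<C\cdot w$ is always true, always false, or (when
$C=C_j$) equivalent to $b(L_{C,j})<w$. The given profiles determine which case
applies. The first two cases can be written $\bot<w$ and $\infty<w$. In the same way
$C\cdot w<b_l$ becomes $w<\infty$, $w<\bot$ or $w<b(L_{C,l})$. So the existence of
$w\in L_{C,i}$ with $b_j<C\cdot w<b_l$ is one of the statements in the profile for $C$.
\end{proof}

We now lift equality of profiles to terms. This is where the ranks are used.

\begin{definition}\label{rel}
Let $(t_i)_{i\in I}$ and $(t'_i)_{i\in I}$ be families of ground budgeted terms of a
sort $s$. We define when they are \emph{related}, written $(t_i)\approx(t'_i)$.
Families of tuples or of substitutions are related if they are related at each
position or variable.

If $s$ is enumerated, the families are related when $t_i=t'_i$ for all $i$. For data
sorts we use induction on the rank. Take any predicate $p$ with principal sort $s$,
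any $i_1,i_2,i_3\in I$, and any related triples
$(\ov u_1,\ov u_2,\ov u_3)\approx(\ov u'_1,\ov u'_2,\ov u'_3)$ of remaining arguments
for $p$. We require that
\[
\bigl(L(p(t_{i_h},\ov u_h))\bigr)_{h=1,2,3}
\qquad\text{and}\qquad
\bigl(L(p(t'_{i_h},\ov u'_h))\bigr)_{h=1,2,3}
\]
are defined and have the same profile.
\end{definition}

The induction is legitimate by (R3). Related families clearly remain related when
both are \emph{reindexed} along the same map $J\to I$. This includes passing to
subfamilies and repeating members.

\begin{lemma}\label{finite}
The relation $\approx$ is symmetric and transitive. Hence it is an equivalence on the
self-related triples of sort $s$, and every triple related to some triple is
self-related. The number of classes is at most a computable number $N_s$.
\end{lemma}

\begin{proof}
For an enumerated sort with $c$ constants take $N_s=c^3$. For data sorts use
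induction on the rank. Symmetry is clear. For transitivity, let
$t\approx t'\approx t''$ be families, and let $u\approx u''$ be triples of remaining
arguments. By induction $u\approx u$. So the profiles for $(t,u)$, $(t',u)$ and
$(t'',u'')$ are defined and equal.

For a self-related triple, the profile in Definition~\ref{rel} depends only on $p$,
on $(i_1,i_2,i_3)$ and on the classes of the remaining arguments. Two self-related
triples with the same table of profiles are related. So we may take $N_s=2^{100e}$,
where $e=27\sum_p\prod_j N_{s_{p,j}}$, the sum is over the predicates with principal
sort $s$, and the $s_{p,j}$ are the sorts of their remaining arguments.
\end{proof}

Next we define when two bounds behave alike. We will compare the searches with bounds
$n$ and $n-1$, so each member of a triple is given an \emph{offset} $0$ or $1$.

\begin{definition}\label{sim}
For natural numbers $n,n'$, we write $n\sim n'$ if both or neither are $0$ and the
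following hold for all offsets $\delta\in\{0,1\}^3$.
\begin{enumerate}
\item[(a)] For every data symbol $f$ and all related triples
$(\ov x_h)\approx(\ov x'_h)$ of arguments for $f$,
\[
\bigl(f^{\,n-\delta_h}(\ov x_h)\bigr)_{h=1,2,3}\approx
\bigl(f^{\,n'-\delta_h}(\ov x'_h)\bigr)_{h=1,2,3}.
\]
\item[(b)] For every sort $s$, Duplicator has a winning strategy in the following
game. In round $h=1,2,3$, Spoiler chooses either $x_h\in T_s^{n-\delta_h}$ or
$x'_h\in T_s^{n'-\delta_h}$, and Duplicator chooses the other one. Duplicator wins if
$(x_1,x_2,x_3)\approx(x'_1,x'_2,x'_3)$.
\end{enumerate}
\end{definition}

Condition (a) deals with the terms that a body builds. Condition (b) is an
Ehrenfeucht--Fra\"iss\'e game and deals with its unbound variables.

\begin{lemma}\label{body}
Let $n\sim n'$ and $\delta\in\{0,1\}^3$. Let $B$ be empty, an atom, or of the form
$\neg A',A$. Let $(\rho_h)\approx(\rho'_h)$ be triples of ground substitutions, all
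with the same domain. Then
\[
\bigl(L^{n-\delta_h}(B,\rho_h)\bigr)_{h=1,2,3}
\qquad\text{and}\qquad
\bigl(L^{n'-\delta_h}(B,\rho'_h)\bigr)_{h=1,2,3}
\]
are defined and have the same profile.
\end{lemma}

\begin{proof}
Suppose first that the domain contains all variables of $B$. By (a) and induction on
terms, $(e^{n-\delta_h}\rho_h)\approx(e^{n'-\delta_h}\rho'_h)$ for every term $e$ in
$B$. If $B$ is an atom, the claim follows from Definition~\ref{rel} for its principal
argument. If $B$ is empty, all six sets are $\{\top\}$. If $B$ is $\neg A',A$, the
claim holds for $A'$ and for $A$. By Lemma~\ref{profile}(i), for each $h$ the same
case of rule 2 applies on both sides, and the resulting profiles agree.

In general, put $L_{h,\tau}=L(B^{n-\delta_h}\rho_h\tau)$, so that the first triple
consists of the sets $L_h=\bigcup_\tau L_{h,\tau}$. Define $L'_{h,\tau'}$ in the same
way for the second triple. Fix $i,j,l\in\{1,2,3\}$. Play the games (b) with offsets
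$(\delta_i,\delta_j,\delta_l)$ in parallel, one for each variable of $B$ outside the
domain. Duplicator can ensure that the assignments chosen satisfy
$(\tau_1,\tau_2,\tau_3)\approx(\tau'_1,\tau'_2,\tau'_3)$. By reindexing,
$(\rho_i,\rho_j,\rho_l)\approx(\rho'_i,\rho'_j,\rho'_l)$. So by the first part,
\begin{equation}\label{play}
(L_{i,\tau_1},L_{j,\tau_2},L_{l,\tau_3})
\qquad\text{and}\qquad
(L'_{i,\tau'_1},L'_{j,\tau'_2},L'_{l,\tau'_3})
\end{equation}
are defined and have the same profile. Spoiler can choose any assignment on either
side, so all the sets $L_{h,\tau}$ and $L'_{h,\tau'}$ are defined.

Let $\varphi$ be any statement in the profile of (\ref{play}). Then
$\exists\tau_1\exists\tau_2\forall\tau_3\,\varphi$ has the same truth value on both
sides. Otherwise Spoiler could choose two witnesses on the side where it holds and
then a counterexample on the other side, and the profiles in (\ref{play}) would
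differ.

Now $b(L_h)$ is the least of the finitely many $b(L_{h,\tau})$. Therefore
\[
b(L_j)\le b(L_l)\iff\exists\tau_2\forall\tau_3:\ b(L_{j,\tau_2})\le b(L_{l,\tau_3}).
\]
Likewise, $L_i$ contains a success between $b(L_j)$ and $b(L_l)$ if and only if
\[
\exists\tau_1\exists\tau_2\forall\tau_3:\
\text{$L_{i,\tau_1}$ contains a success $w$ with $b(L_{j,\tau_2})<w<b(L_{l,\tau_3})$}.
\]
For the implications from left to right, choose $\tau_2$ that attains the minimum.
For the converses, choose $\tau_3$ that attains it. Statements involving $b_0$ or
$b_4$ are expressed in the same way, with that constant as the bound and a vacuous
quantifier. So every statement of the profile has the same truth value on both sides.
\end{proof}

\begin{lemma}\label{root}
Let $n\sim n'$ and $\delta\in\{0,1\}^3$, and let $(t_h)$ and $(t'_h)$ be triples of
ground budgeted terms of one data sort. Suppose that $H\subseteq\{1,2,3\}$ satisfies
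the following.
\begin{enumerate}
\item For $h\notin H$, both $t_h$ and $t'_h$ have budget at most $0$.
\item For $h\in H$, $t_h=f_h^{\,n+1-\delta_h}(\ov x_h)$ and
$t'_h=f_h^{\,n'+1-\delta_h}(\ov x'_h)$, and both budgets are positive.
\item For each symbol $f$, the families $(\ov x_h)$ and $(\ov x'_h)$ indexed by
$\{h\in H\mid f_h=f\}$ are related.
\end{enumerate}
Then $(t_h)\approx(t'_h)$.
\end{lemma}

\begin{proof}
The hypotheses are preserved by reindexing. So it is enough to verify
Definition~\ref{rel} for $(i_1,i_2,i_3)=(1,2,3)$. Let $A_h=p(t_h,\ov u_h)$ and
$A'_h=p(t'_h,\ov u'_h)$, where $(\ov u_h)\approx(\ov u'_h)$.

For a clause $C$ of $p$, let $H_C$ be the set of $h\in H$ such that the head of $C$
matches $A_h$. By (R1), matching depends only on $f_h$ and on the enumerated members
of $\ov x_h$ and $\ov u_h$. These are the same in $A'_h$, so $H_C$ is the same for
both triples. All $h\in H_C$ have the same $f_h$. Hence the matching substitutions
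$(\rho_h)$ and $(\rho'_h)$, indexed by $H_C$, are related.

Put $L_{C,h}=L^{n-\delta_h}(B_C,\rho_h)$ for $h\in H_C$ and $L_{C,h}=\emptyset$
otherwise, and define $L'_{C,h}$ likewise. If $H_C$ is not empty, pad it to a triple
by repetition and apply Lemma~\ref{body}. Together with Lemma~\ref{profile}(i), this
shows that $(L_{C,h})$ and $(L'_{C,h})$ are defined and have the same profile. If
$H_C$ is empty, this is trivial. By Lemma~\ref{profile}(ii), the triples
$(\bigcup_C C\cdot L_{C,h})$ and $(\bigcup_C C\cdot L'_{C,h})$ have the same profile.
Replacing their members outside $H$ by $\{\bot\}$ gives $(L(A_h))$ and $(L(A'_h))$,
and it preserves equality of profiles by Lemma~\ref{profile}(i).
\end{proof}

\begin{lemma}\label{step}
We have $0\sim0$, and $n\sim n'$ implies $n+1\sim n'+1$.
\end{lemma}

\begin{proof}
For enumerated sorts, Duplicator always wins by copying. For $n=n'=0$, all data terms
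that (a) and (b) require to be related have budget at most $0$. An atom with such a
principal argument has trace set $\{\bot\}$, so $0\sim0$.

Let $n\sim n'$, fix $\delta$, and put $H=\{h\mid n+1-\delta_h>0\}$. Since both or
neither of $n,n'$ are $0$, the number $n'$ defines the same set $H$. Condition (a)
for $n+1$ and $n'+1$ is Lemma~\ref{root} with all $f_h$ equal.

For (b) at a data sort $s$, Duplicator maintains one auxiliary game for each symbol
$f$ of sort $s$ and each argument position of $f$. These games are for $n$, $n'$ and
$\delta$, and she follows a winning strategy in each. If $h\notin H$, both choices in
round $h$ must be $*_s$. If $h\in H$, Spoiler chooses a term with some root $f$.
Duplicator enters its arguments as Spoiler's moves in round $h$ of the games for $f$.
She then plays the term with root $f$ whose arguments are her replies there. In every
auxiliary game that receives no move in round $h$, she makes an arbitrary move for
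Spoiler and replies to it. After three rounds she has won all auxiliary games. By
passing to subfamilies, the hypotheses of Lemma~\ref{root} hold, so she wins.
\end{proof}

\begin{corollary}\label{total}
We have $n\sim n$ for all $n$, and $L(G)$ is defined for every ground budgeted goal $G$.
\end{corollary}

\begin{proof}
The first claim follows from Lemma~\ref{step} by induction. Next, $(t,t,t)$ is
self-related for every ground budgeted term $t$, by induction on $t$. This is trivial
if $t$ is enumerated or has budget at most $0$. If $t$ has budget $m>0$, it follows
from (a) for $m\sim m$ with zero offsets. So Definition~\ref{rel} shows that the trace
set of every ground atom is defined, and hence that of every ground goal.
\end{proof}

\begin{lemma}\label{period}
One can compute a number $R$ for which there is $d$ with $1\le d\le R$ and
$n\sim n+d$ for all $n\ge R$.
\end{lemma}

\begin{proof}
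Let the \emph{type} of $n$ consist of the following data.
\begin{itemize}
\item Whether $n=0$.
\item For each $f$ and $\delta$, the map that sends the classes of the argument
triples $(\ov x_h)$ to the class of $(f^{\,n-\delta_h}(\ov x_h))$.
\item For each $s$ and $\delta$, the nested set
\[
\Bigl\{\bigl\{\{[x_1,x_2,x_3]\mid x_3\in T_s^{n-\delta_3}\}
\bigm| x_2\in T_s^{n-\delta_2}\bigr\}\Bigm| x_1\in T_s^{n-\delta_1}\Bigr\},
\]
where square brackets denote the class of a triple.
\end{itemize}
The maps are well defined by (a) for $n\sim n$. The triples $(x_1,x_2,x_3)$ are
self-related by (b) for $n\sim n$ and Lemma~\ref{finite}. Numbers of the same type are
related by $\sim$. Equal maps give (a). Equal nested sets give (b), since Duplicator
can always reply with an element that determines the same inner set or class.

Lemma~\ref{finite} gives a computable bound $R$ on the number of types. Two numbers
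$a<a+d$ among $0,\dots,R$ have the same type. By Lemma~\ref{step}, $n\sim n+d$ for
all $n\ge a$.
\end{proof}

It remains to connect trace sets with the actual search, in which variables are not
instantiated in advance. A \emph{valuation} $W$ of a budgeted goal $G$ gives each
data variable of sort $s$ and budget $m$ a value in $T^m_s$, and gives each enumerated
variable a constant. Put $L^*(G)=\bigcup_W L(GW)$.

Each node of the main tree for $G$ is reached by a sequence $u$ of clauses. Passing a
negative literal adds nothing to $u$. The budgeted search has the \emph{event}
$u\top$ when it reaches a success leaf by $u$. It has the event $u\bot$ when it is
cut at a node reached by $u$, or inside a subsidiary search started there.

\begin{lemma}\label{lift}
The budgeted search from $G$ is finite. Its sequence of events is an initial segment
of the increasing enumeration of $\{w\in L^*(G)\mid w\le b(L^*(G))\}$. It is the
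whole enumeration unless the search flounders.
\end{lemma}

\begin{proof}
There are finitely many valuations $W$. By Corollary~\ref{total} we may use induction
on the greatest height of the recursion for $L(GW)$. The claim is immediate for the
empty goal and for an atom whose principal argument has budget at most $0$.

Let $G$ be an atom whose principal argument has budget $m>0$, and let $C$ be a clause
whose head has principal symbol $f$. If the principal argument is a variable $X$, the
values of $f^m(\ov X)$ under valuations of the fresh variables are exactly the values
of $X$ with root $f$. A valuation solves the equations between enumerated terms
exactly when it factors through their mgu. Local variables range over $T^{m-1}$, and
variables that disappear can be given any value. So $C$ has a resolvent $G_C$ with
$G$ if and only if its head matches some $GW$. In that case the goals $G_CW'$, for
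valuations $W'$ of $G_C$, are exactly the goals $B_C^{m-1}\rho_C\tau$ that rule 3
obtains from the various $GW$. The induction hypothesis therefore applies to each
$G_C$, and
\[
L^*(G)=\bigcup_C C\cdot L^*(G_C).
\]
The search visits the $G_C$ in clause order and stops when one of them is cut or
flounders. The claim follows.

Let $G$ be $\neg A',A$. The induction hypothesis applies to $A'$ and to $A$. If $A'$
is not ground, or its subsidiary search flounders before its first event, the search
from $G$ flounders with no event. Otherwise $L^*(A')=L(A')$, and there are three
cases. If $L(A')$ is empty, the subsidiary search is exhausted and the search
continues from $A$; here $L^*(G)=L^*(A)$. If the least trace of $L(A')$ is a success,
it is the first subsidiary event and $G$ fails; here $L^*(G)=\emptyset$. If it is a
cut, the search from $G$ has the single event $\bot$; here $L^*(G)=\{\bot\}$.
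\end{proof}

We can now prove the principal result.

\begin{theorem}\label{concrete}
From a ranked program one can compute a number $R$ with the following property. For
every admissible non-floundering concrete query $Q$ and every $r\ge R$, the search
$S_r(Q)$ is finite, and
\begin{enumerate}
\item[(i)] the search for $Q$ terminates if and only if $S_r(Q)$ is not cut;
\item[(ii)] it has an answer if and only if $a_r(Q)>0$;
\item[(iii)] it is productive if and only if $a_{2r}(Q)>a_r(Q)$. If it is not
productive, it has exactly $a_r(Q)$ answers.
\end{enumerate}
\end{theorem}

\begin{proof}
Pass to the kernel program, and take $R$ and $d$ from Lemma~\ref{period}. Write $S_n$
for $S_n(Q)$ and $a_n$ for $a_n(Q)$. Put $M_n=L^n(Q,\emptyset)$, which is $L^*$ of the
initial goal of $S_n$. By Lemma~\ref{approx}, $S_n$ does not flounder. By
Lemma~\ref{lift} it is finite, it is cut iff $b(M_n)\ne\infty$, and its answers are
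the successes of $M_n$ below $b(M_n)$.

We claim that, for $n\ge1$,
\begin{equation}\label{new}
a_n>a_{n-1}\iff\text{$M_n$ contains a success $w$ with $b(M_{n-1})<w<b(M_n)$}.
\end{equation}
If $S_{n-1}$ is not cut, both sides are false. Otherwise $b(M_{n-1})=u\bot$ for some
$u$, and $S_{n-1}$ is the part of $S_n$ that ends during the work at a node reached by
$u$. The answers found before that point lie to the left of this node, so their
traces are below $u\bot$. Later answers descend from it or lie to its right, so their
traces are above $u\bot$. This proves (\ref{new}).

Hence the profile $\pi_n$ of $(M_n,M_{n-1},M_n)$ determines whether $S_n$ is cut,
whether $a_n>0$, and whether $a_n>a_{n-1}$. Lemma~\ref{body}, applied to $B=Q$ with
empty substitutions and $\delta=(0,1,0)$, gives $\pi_n=\pi_{n+d}$ for all $n\ge R$.

By Lemma~\ref{approx}, the search terminates iff $S_{r+kd}$ is not cut for all large
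$k$, and it has an answer iff $a_{r+kd}>0$ for all large $k$. Since
$\pi_{r+kd}=\pi_r$, we get (i) and (ii). The total number of answers is $\sup_n a_n$,
and the sequence $a_n$ is non-decreasing. The range $r<n\le2r$ contains a full period.
If $a_n>a_{n-1}$ for some $n$ in this range, the same holds for infinitely many $n$.
If it holds for no $n$ in this range, it holds for no $n>r$. This proves (iii).
\end{proof}

\section{An Algorithm for Deciding Termination for Moded Queries}\label{alg}

A moded query may have infinitely many instances. The relation $\approx$ reduces them
to finitely many. The \emph{height} of a term is the number of nodes on its longest
path.

\begin{theorem}\label{moded}
From a ranked program one can compute a number $K$ with the following property. For
every admissible non-floundering moded query, each instance has the same outcome as
some instance whose inputs all have height at most $K$.
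\end{theorem}

\begin{proof}
For ground terms $t,u$ of the same sort over the original signature, put $t\equiv u$ if
\[
(t^n,t^{n-1},t^n)\approx(u^n,u^{n-1},u^n)\qquad\text{for all $n$ with $R\le n\le2R$}.
\]
By (a) for $n\sim n$, this relation is reflexive and compatible with the function
symbols. By Lemma~\ref{finite} it is therefore a congruence with at most
$K=\sum_sN_s^{R+1}$ classes in all. A term of least size in a class has no two
congruent subterms on one path, since the outer one could be replaced by the inner
one. So its height is at most $K$.

Let the moded query $Q$ have inputs $\ov I$. For the instance with inputs $\ov t$, the
set $M_n$ in the proof of Theorem~\ref{concrete} is
$L^n(Q^\circ,\{\ov I/\ov t^{\,n}\})$. If $\ov t\equiv\ov u$ at each position, then
Lemma~\ref{body} with $n'=n$ and $\delta=(0,1,0)$ shows that the two instances have
the same profiles $\pi_R,\dots,\pi_{2R}$. By Theorem~\ref{concrete} and its proof,
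these profiles determine the outcome.
\end{proof}

\begin{algorithm}[Computing the outcomes of a query]\label{algo}
\mbox{}\\
Input: A ranked program $P$ and an admissible non-floundering query $Q$, concrete or moded.\\
Output: The set of outcomes of the instances of $Q$.\\
Method:
\begin{enumerate}
\item Compute $P^\circ$, $R$ and $K$.
\item For each instance $Q'$ of $Q$ whose inputs have height at most $K$, run
$S_R(Q')$ and $S_{2R}(Q')$. Record \emph{terminates} if $S_R(Q')$ is not cut,
\emph{productive} if $a_{2R}(Q')>a_R(Q')$, and \emph{hangs} otherwise. Record with it
whether $a_R(Q')>0$.
\item Return the set of recorded outcomes.
\end{enumerate}
\end{algorithm}

Theorems~\ref{concrete} and~\ref{moded} give the following result.

\begin{corollary}\label{decide}
Algorithm~\ref{algo} terminates and is correct. In particular, for a ranked program
and an admissible non-floundering moded query, each of the following is decidable:
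\begin{enumerate}
\item the search terminates for every instance;
\item for every instance, the search reaches an answer or fails finitely;
\item the search hangs for no instance, so that every request for a further answer returns.
\end{enumerate}
\end{corollary}

The numbers $R$ and $K$ are bounded by towers of exponentials whose height is linear
in the number of ranks. The algorithm is a decidability result and is not intended
for practical use.

\section{Undecidability Results}\label{undec}

The \emph{sort graph} of a program has the data sorts as its nodes. For each
predicate with a principal position, it has an edge from the principal sort to the
data sort of every other position. Condition (R3) says that this graph has no cycle,
where a loop counts as a cycle. No weaker condition on the graph will do.

\begin{theorem}\label{cycle}
Let $\Gamma$ be a finite directed graph with a cycle. Consider the definite programs
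without results that satisfy (R1) and whose sort graph is contained in $\Gamma$. For
these programs, termination for moded queries is $\Pi^0_2$-hard. Hence no algorithm
with a parameter $r$ gives, for each such program and moded query, the right
prediction for all large $r$.
\end{theorem}

\begin{proof}
It is $\Pi^0_2$-hard to decide whether a counter machine halts on every input in its
first counter. We may assume that the machine begins by emptying its other counters.
As in \cite{Min67}, let a positive integer represent the counters by the exponents of
the first few primes in it. An instruction then multiplies by a prime $c$, or tests
divisibility by $c$ and divides if possible.

Make every sort on the cycle a copy of the numerals, and copy each predicate below
for every sort on the cycle. Its first argument has that sort and is principal. Its
second argument, if any, has the next sort on the cycle. An instruction $\ell$ that
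multiplies by $c$ and goes to $\ell'$ becomes
\[
\ell(X)\leftarrow m_{c,\ell'}(X,0).\qquad
m_{c,\ell'}(s(X),Y)\leftarrow m_{c,\ell'}(X,s^c(Y)).\qquad
m_{c,\ell'}(0,Y)\leftarrow\ell'(Y).
\]
An instruction $\ell$ that divides by $c$ and goes to $\ell'$, or else goes to
$\ell''$, has its own predicates $d_0,\dots,d_{c-1}$ and becomes
\[
\begin{array}{ll}
\ell(X)\leftarrow d_0(X,0). & \\
d_j(s(X),Y)\leftarrow d_{j+1}(X,Y)\quad(j<c-1).\qquad &
d_{c-1}(s(X),Y)\leftarrow d_0(X,s(Y)).\\
d_0(0,Y)\leftarrow\ell'(Y). &
d_j(0,Y)\leftarrow m_{c,\ell''}(Y,s^j(0))\quad(j>0).
\end{array}
\]
The last clause restores the number, with $m_{c,\ell''}$ defined as above. The
halting instruction is a fact. Add $\id{start}(s(X))\leftarrow\ell_0(s(X))$, where
$\ell_0$ is the first instruction. A ground query to $\id{start}$ fails for $0$ and
otherwise has a single derivation, which simulates the machine. So the program
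terminates for $\id{start}(I)$ iff the machine halts on every input.

A predicate that is the limit of computable guesses is in $\Delta^0_2$ \cite{Sho59},
and no such predicate is $\Pi^0_2$-hard.
\end{proof}

Our second result concerns ranked programs themselves. Theorem~\ref{concrete}
determines the number of answers, but their arrangement cannot be analyzed in the
same way.

\begin{theorem}\label{stream}
Consider a definite ranked program and a query $\id{main}(A)$, where $A$ has the
enumerated sort $\{a,b,c,d,e\}$ and every answer binds $A$. It is undecidable whether
the sequence of these bindings has a contiguous factor in $a(bc)^*d$.
\end{theorem}

\begin{proof}
It is undecidable whether two polynomials $p,q$ with natural coefficients satisfy
$p(\ov x)=q(\ov x)$ for some natural numbers $\ov x$ \cite{Mat93}. We evaluate $p$
and $q$ with copies of the following predicates.
\[
\begin{array}{ll}
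\id{nat}(\,;0). & \id{nat}(\,;s(N))\leftarrow\id{nat}(\,;N).\\
\id{le}(N;0). & \id{le}(s(N);s(X))\leftarrow\id{le}(N;X).\\
\id{add}(0,U;U).\quad & \id{add}(s(X),U;s(Z))\leftarrow\id{add}(X,U;Z).\\
\id{mul}(0,Y;0). & \id{mul}(s(X),Y;Z)\leftarrow\id{mul}(X,Y;U),\id{add}(Y,U;Z).
\end{array}
\]
Use a separate sort of numerals for a bound $N$, for each unknown $X_i$, and for each
node of the expression trees of $p$ and $q$. Let the ranks decrease in this order,
with the nodes taken in postorder. A constant is a numeral, and an occurrence of an
unknown is copied by $\id{add}(X_i,0;Z)$. A sum is computed by
$\id{add}(X,0;U),\id{add}(Y,U;Z)$, and a product by $\id{mul}(X,Y;Z)$. This gives a
conjunction $E$ that respects (R1)--(R3) and binds $M$ to $p(\ov X)$ and $M'$ to
$q(\ov X)$.

Now add the following clauses. Flags have the enumerated sort
$\{\id{on},\id{off}\}$. The list sort of $\id{Fs}$ has rank 1, that of $\id{Gs}$ has
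rank 2, and all numerals rank higher.
\[
\begin{array}{l}
\id{main}(A)\leftarrow\id{nat}(\,;N),\id{le}(N;X_1),\dots,\id{le}(N;X_k),E,\\
\hspace{5.5em}\id{flags}(M;\id{Fs}),\id{pick}(M',\id{Fs};\id{Gs}),\id{test}(\id{Gs},\id{Fs},A).\\[3pt]
\id{flags}(0;[\,]).\qquad\id{flags}(s(M);[F|\id{Fs}])\leftarrow\id{flags}(M;\id{Fs}).\\
\id{pick}(0,\id{Fs};[\,]).\qquad
\id{pick}(s(M),\id{Fs};[F|\id{Gs}])\leftarrow\id{mem}(\id{Fs},F),\id{pick}(M,\id{Fs};\id{Gs}).\\
\id{mem}([F|\id{Fs}],F).\qquad\id{mem}([G|\id{Fs}],F)\leftarrow\id{mem}(\id{Fs},F).\\[3pt]
\id{test}(\id{Gs},\id{Fs},a).\qquad
\id{test}(\id{Gs},\id{Fs},A)\leftarrow\id{mark}(\id{Gs},\id{Fs},A).\\
\id{mark}([F|\id{Gs}],\id{Fs},b).\qquad\id{mark}([\id{off}|\id{Gs}],\id{Fs},c).\\
\id{mark}([\id{on}|\id{Gs}],\id{Fs},A)\leftarrow\id{mark}(\id{Gs},\id{Fs},A).\qquad
\id{mark}([\,],\id{Fs},A)\leftarrow\id{rest}(\id{Fs},A).\\
\id{rest}([\id{off}|\id{Fs}],e).\qquad
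\id{rest}([\id{on}|\id{Fs}],A)\leftarrow\id{rest}(\id{Fs},A).\qquad\id{rest}([\,],d).
\end{array}
\]
For each value of $N$ the remaining search is finite, so every tuple $\ov x$ is
eventually tried. For this tuple, $\id{Fs}$ is a list of $p(\ov x)$ distinct unbound
flags, and $\id{Gs}$ runs through all lists of length $q(\ov x)$ over these flags.

Each choice of $\id{Gs}$ produces one block of answers. The block begins with $a$.
Each entry of $\id{Gs}$ then contributes $bc$ if its flag is still unbound, and $b$
alone if an earlier entry has set the flag to $\id{on}$. After that comes one $e$ for
each flag missing from $\id{Gs}$, and finally $d$. A factor in $a(bc)^*d$ must be a
whole block. A block has this form iff $\id{Gs}$ lists each flag exactly once. Such a
list exists iff $p(\ov x)=q(\ov x)$.
\end{proof}

The monadic second-order theory of the tree generated by a given higher-order
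recursion scheme is decidable \cite{Ong06}, and the occurrence of a regular factor is
expressible in that logic. So no algorithm turns a ranked program and a query into a
recursion scheme that generates the sequence of answers.

\section{Related Work}\label{related}

Generalized SLDNF-trees, which stop a subsidiary tree at its first success, come from
\cite{SYY03}. Termination prediction for moded queries, and the question of its
convergence, come from \cite{SDV09}. That method applies to arbitrary non-floundering
programs and is a heuristic. Ours applies to ranked programs and is exact. Loop checks
in general were studied by Bol, Apt and Klop \cite{BAK91}. Their checks prune a branch
and continue, and soundness means that successes are preserved. The budget check ends
the whole search, and its purpose is to reproduce what Prolog does.

Vasak and Potter \cite{VP86} distinguished termination of the whole search from
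termination up to the first answer. Andrews \cite{And03} discusses the finer
classification of outcomes used here. Proof methods that take Prolog's search order
into account include \cite{Bau92,Mar96,SGS10}. They are not decision procedures. With
unrestricted unification, termination is undecidable even for a single binary clause
\cite{DLP96}, so some restriction of heads such as (R1) is to be expected. Condition
(R2) is taken from simply moded programs \cite{AE93}. We do not require
well-modedness.

The closest decidability results are the following two. Clemente, Parys, Salvati and
Walukiewicz \cite{CPSW15} decide reachability and parity games for ordered
tree-pushdown systems. Condition (R3) is a version of their ordering condition. Their
configurations are ground trees, and their rules have no search order. Jochems, Jones
and Ramsay \cite{JJR23} extend the monadic shallow linear clauses of \cite{Wei99} to
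higher types, with existential variables, and decide satisfiability. Satisfiability
does not distinguish the two queries of Example~\ref{ex1}. Both problems are already
non-elementary.

Several of our tools are borrowed. Budgets resemble the labels used to approximate
$\lambda$-terms \cite{Wad76} and the heights of match-bounded rewriting \cite{GHW04}.
Definition~\ref{rel} is a logical relation, and Corollary~\ref{total} is an argument
in the style of Tait \cite{Tai67}. Finite models of simply typed recursion were used
for decision problems by Statman \cite{Sta04} and Aehlig \cite{Aeh07}. What we add is
a finite model of the relative positions of branches for different values of unbound
variables, together with the game that carries it from one bound to the next.
Theorem~\ref{stream} is similar in spirit to the undecidability of monadic
second-order logic on B\"ohm trees with their binding structure \cite{CM13}.

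\section{Conclusion and Future Work}\label{concl}

For ranked programs and admissible non-floundering queries, a bound computed from the
program makes termination prediction exact. Two bounded runs determine whether Prolog
terminates, hangs or produces infinitely many answers, and finitely many inputs
determine the outcomes of a moded query. A cycle in the sort graph rules out
convergent prediction. Even for ranked programs, regular properties of the answer
sequence are undecidable.

The method does not cover unification of two data terms, queries with bound result
positions, floundering negation or Prolog's cut operator. We have not determined the
exact complexity for a fixed number of ranks. It would also be useful to find
conditions under which a small bound suffices, and to know which properties of the
answer sequence between those of Theorems~\ref{concrete} and~\ref{stream} are
decidable.

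\end{document}
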